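# ON THE LIMITS OF CALMNESS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral constraint systems are calm without any constraint qualification. We ask how far from polyhedral a compact set $D\subset\mathbb R^m$ can be if all linear inequality systems over all Cartesian powers of $D$ are calm. Two obstructions are proved. First, if these systems merely admit error bounds with a common modulus, however weak, then the Assouad dimension of $D$ equals its topological dimension $d$. Second, if they are calm, then all of $D$ lies in the sum of a set of Assouad dimension zero and a finite union of subspaces of dimension at most $d$. The second conclusion fails for every modulus weaker than the linear one. As an application, the graphs of a semismooth mapping over all boxes have this calmness property if and only if the mapping is piecewise affine on every box.

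**Key words.** calmness, polyhedral multifunctions, constraint qualifications, error bounds, weak sharp minima, semismoothness, Assouad dimension

**AMS subject classifications.** 90C31, 49J53, 28A80

**1. Introduction.** Much of nonsmooth calculus rests on calmness, which is usually verified through a constraint qualification. This paper concerns the data for which no such verification is needed.

Let $\omega$ be a gauge, that is, a concave modulus of continuity (see section 2). A multifunction $M:\mathbb R^p\rightrightarrows\mathbb R^k$ is *$\omega$-calm* at a point $(\bar y,\bar x)$ of its graph if, for some $L>0$ and some neighborhoods $\mathcal V$ of $\bar y$ and $\mathcal U$ of $\bar x$,
$$d(x,M(\bar y))\le L\,\omega(\|y-\bar y\|)\qquad\forall y\in\mathcal V,\ \forall x\in M(y)\cap\mathcal U .$$
*Calmness* is the case $\omega(t)=t$.

Henrion, Jourani, and Outrata [9] studied the calmness of intersections $S(y)\cap C$ and of constraint systems
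$$M(y)=\{x\in C\mid g(x)+y\in D\},\tag{1.1}$$
with $C,D$ closed and $g$ locally Lipschitz. By [9, Theorem 4.1], calmness of (1.1) at $(0,\bar x)$ yields the following rule for Mordukhovich's normal cones and coderivatives:
$$N_{M(0)}(\bar x)\subset\bigcup_{y^*\in N_D(g(\bar x))}D^*g(\bar x)(y^*)+N_C(\bar x).\tag{1.2}$$
They also derived first-order growth from calmness [9, Lemma 4.7]. At the end of their section 4.1 they observed that, by Robinson's theorem [16], rule (1.2) needs no constraint qualification when the data are polyhedral. Our question is how far polyhedrality can be relaxed in this argument.

A useful class of data should allow a constraint to be used several times and to be combined with arbitrary linear constraints. We therefore call a nonempty compact set $D\subset\mathbb R^m$ *universally $\omega$-calm* if, for every $\ell\ge1$ and every matrix $A$, the multifunction
$$M(y)=\{x\in D^\ell\mid Ax\le y\}\tag{1.3}$$
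is $\omega$-calm at every point of its graph. The constant $L$ may depend on $\ell$, on $A$, and on the point. For $\omega(t)=t$ we say *universally calm*.

Finite unions of polytopes are universally calm [11], [16]. Finer criteria for calmness have been obtained from outer coderivatives [12], directional constructions [8], and pseudo- and quasinormality [1], [2]. The last group covers a nonpolyhedral class. Systems of smooth concave inequalities are pseudonormal [3], hence calm [2, Proposition 2.7], so the compact sets they define are universally calm. Moreover, the Łojasiewicz inequality [4] makes every compact subanalytic set universally $\omega$-calm for a gauge equal to $1/|\log t|$ near zero. These are all sufficient conditions. We argue in the opposite direction, with no structural assumption on $D$.

Our first result (Theorem 3.4) is that universal $\omega$-calmness, for any gauge at all, forces the Assouad and topological dimensions to agree:
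$$\dim_A D=\dim D.\tag{1.4}$$
Thus linear systems over the middle-thirds Cantor set, the Koch curve, or any other compact set violating (1.4) have error bounds worse than any prescribed modulus.

Our second result (Theorem 3.9) is that a universally calm set satisfies
$$D\subset Z+(V_1\cup\dots\cup V_r),\qquad \dim_AZ=0,\qquad \dim V_i\le\dim D,\tag{1.5}$$
with $Z$ compact and finitely many linear subspaces $V_i$. The linear gauge is the exact threshold for this: whenever $\omega(t)/t\to\infty$ as $t\downarrow0$, some universally $\omega$-calm set violates (1.5) (Example 3.10). For graphs of semismooth mappings, (1.5) leads to a complete answer: only piecewise affine mappings qualify (Theorem 4.3).

The closest earlier results that we know come from tame geometry. Hieronymi and Miller [10] proved (1.4) for closed sets definable in an expansion of the real field that does not define $\mathbb N$. That hypothesis fails for $\{0\}\cup\{1/n!\mid n\ge1\}$, which is universally calm by Example 3.11. Fornasiero, Hieronymi, and Walsberg [6] proved that Hausdorff and topological dimension agree on closed sets definable in an expansion of the ordered real vector space that does not define every compact set. They also showed that this fails for packing dimension, and hence for Assouad dimension. We borrow from [6] the combination of Cartesian powers with Marstrand's projection theorem, which is credited there to Edgar and Miller and to Fornasiero. The idea of testing dimension on quotients of differences also comes from this literature; see [10].

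Two limitations should be stated. Conditions (1.4) and (1.5) are only necessary, and they are trivial for a set with interior points. For such a set our theorems restrict only the lower-dimensional sets built from it. Also, our obstructions concern calmness, and we do not claim that (1.2) must fail. Indeed, Kruger's argument in [9, Proposition 4.4 and Corollary 4.5] gives an intersection rule without passing through calmness.

Section 2 collects the tools. Section 3 proves the two necessary conditions and tests their sharpness. Section 4 applies them to nonsmooth calculus, first-order growth, and semismooth mappings.

**2. Notation and basic concepts.** Norms are Euclidean, and polyhedra are convex. A *box* is a product of nondegenerate compact intervals. The *direction* of a simplex is the linear subspace parallel to its affine hull.

DEFINITION 2.1. *A gauge is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.*

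A gauge satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $t=O(\omega(t))$ on bounded intervals. A set $D$ is universally $\omega$-calm if and only if, for each system (1.3) and each $b$ with $M(b)\ne\emptyset$, there is an $L$ such that
$$d(x,M(b))\le L\,\omega(\|(Ax-b)_+\|)\qquad\forall x\in D^\ell .\tag{2.1}$$
Indeed, near a point of $M(b)$ one takes $y=b+(Ax-b)_+$. Away from $M(b)$, the *residual* $\|(Ax-b)_+\|$ is bounded away from zero by compactness. The converse is immediate.

Let $\mathcal D$ be the family of all nonempty sets $B(D^\ell\cap P)$, where $P$ is a polyhedron and $B$ is affine. Its members are compact. It is closed under products, affine images, and nonempty intersections with polyhedra. If $D$ is universally $\omega$-calm, $X\in\mathcal D$, and the affine map $A$ has a zero in $X$, then for some $L$
$$d(x,X\cap A^{-1}(0))\le L\,\omega(\|Ax\|)\qquad\forall x\in X.\tag{2.2}$$
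To see this, apply (2.1) to the inequalities defining $P$ together with $\pm ABz\le0$.

*Hoffman's bound* [11] states that $d(x,\{z\mid Az\le b\})\le H\|(Ax-b)_+\|$ for every solvable linear system, with $H$ depending only on $A$. One may take
$$H\le c/\delta,\tag{2.3}$$
where $\delta$ is the least absolute value of a nonzero minor of $A$, and $c$ depends only on the size of $A$ and a bound on its entries. This follows from Cramer's rule, since the difference between $x$ and its projection is a nonnegative combination of linearly independent active rows.

We write $\dim$ for topological dimension and $\dim_H$ for Hausdorff dimension. The *Assouad dimension* $\dim_AY$ is the infimum of all $s$ for which there is a $c$ such that, for $0<r<\rho$, the part of $Y$ in any ball of radius $\rho$ is covered by at most $c(\rho/r)^s$ balls of radius $r$. It is unchanged by closure, and on a finite union it is the maximum over the parts. One has $\dim\le\dim_H\le\dim_A$.

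DEFINITION 2.2. *A set $T\subset\mathbb R^k$ is a weak tangent of $Y\subset\mathbb R^k$ if there are $c_j>0$ and $v_j\in\mathbb R^k$ with $d(z,c_jY+v_j)\to0$ for every $z\in T$. The set $Y$ is thick if it has a compact weak tangent of positive Lebesgue measure.*

This definition admits subsets of weak tangents in the usual sense. We use the following published facts about nonempty compact subsets of Euclidean spaces.

* **(F1)** Topological dimension is monotone and invariant under homeomorphisms, equals $n$ on $n$-dimensional balls, and satisfies $\dim(X\times Y)\le\dim X+\dim Y$ [5].
* **(F2)** If $\dim X\ge n\ge1$, then some coordinate projection of $X$ to $\mathbb R^n$ has interior points (Nöbeling; see [5] or [6, Fact 2.5]).
* **(F3)** Each $Y$ has a compact weak tangent $T$ with $\dim_HT=\dim_AY$ ([13], following Furstenberg; see [7, Chapter 5]). The rotations permitted in [7] can be removed by passing to a subsequence.
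* **(F4)** One has $\dim_HT^\ell\ge\ell\dim_HT$. If $\dim_HT>n$, then some linear image of $T$ in $\mathbb R^n$ has positive measure (Marstrand and Mattila; see [14]).

For a set $Y$ put $\Delta_\ell(Y)=\{(x_1-x_0,\dots,x_\ell-x_0)\mid x_0,\dots,x_\ell\in Y\}$.

LEMMA 2.3. *Let $Y\subset\mathbb R^k$ be nonempty and bounded.*

(a) *If $\ell\dim_AY>n\ge1$, then some linear image of $Y^\ell$ in $\mathbb R^n$ is thick.*

(b) *If $Y$ is thick, then the positive multiples of points of $\Delta_\ell(Y)$ are dense in $\mathbb R^{k\ell}$ for every $\ell$.*

*Proof.* If $T$ is a weak tangent of $Y$ and $B$ is linear, then $B(T^\ell)$ is a weak tangent of $B(Y^\ell)$. Hence (a) follows from (F4) and from (F3) applied to $\operatorname{cl}Y$.

For (b), let $T$ be a compact weak tangent of positive measure, and let $u=(u_1,\dots,u_\ell)\in\mathbb R^{k\ell}$. Translation is continuous in $L^1$, so $T\cap\bigcap_i(T-tu_i)\ne\emptyset$ for small $t>0$. Then $tu\in\Delta_\ell(T)$, and $tu$ is a limit of points of $c_j\Delta_\ell(Y)$. $\square$

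**3. Necessary conditions for universal calmness.** In sections 3.1 and 3.2, $D$ is universally $\omega$-calm and $\mathcal D$ is the associated family.

**3.1. Arbitrary gauges.** The constants in (2.2) are not assumed to be uniform. The first lemma recovers uniformity on an open set of parameters.

LEMMA 3.1. *Let $X\in\mathcal D$, let $\Lambda\subset\mathbb R^n$ be nonempty and open, and let $A_\lambda$ be affine maps depending continuously on $\lambda\in\Lambda$. Suppose that $F(\lambda)=X\cap A_\lambda^{-1}(0)$ is nonempty for all $\lambda\in\Lambda$. Then, on some nonempty open $O\subset\Lambda$, the multifunction $F$ is continuous in the Hausdorff metric and has a continuous selection. If $\omega(t)=t$ and $\lambda\mapsto A_\lambda$ is Lipschitz, the selection can be taken Lipschitz.*

*Proof.* For $L\in\mathbb N$ let $\Lambda_L$ be the set of $\lambda$ such that
$$d(x,F(\lambda))\le L\,\omega(\|A_\lambda x\|)\qquad\forall x\in X .$$
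These sets cover $\Lambda$ by (2.2). They are closed in $\Lambda$, because compactness of $X$ makes $\lambda\mapsto d(x,F(\lambda))$ lower semicontinuous. By Baire's theorem, some $\Lambda_L$ contains a nonempty open set. For $\lambda,\mu$ in that set, the Hausdorff distance between $F(\lambda)$ and $F(\mu)$ is at most
$$L\,\omega\big(\max_{x\in X}\|A_\lambda x-A_\mu x\|\big).$$
So $F$ is continuous there, and so is $\varphi_1(\lambda)=\max\{x_1\mid x\in F(\lambda)\}$. Under the additional assumptions both are Lipschitz.

Append the equation $x_1=\varphi_1(\lambda)$ to $A_\lambda x=0$ and repeat the argument with $x_2$, on a smaller open set. After all coordinates have been treated, $(\varphi_1,\varphi_2,\dots)$ is the required selection. $\square$

For $G\subset\mathbb R^n\times\mathbb R$, $n\ge1$, put
$$\Sigma(G)=\{\lambda\in\mathbb R^n\mid t(\lambda,1)\in G\text{ for some }t>0\}.$$

LEMMA 3.2. (a) *If $X\in\mathcal D$ and $B$ is affine, then $\dim B(X)\le\dim X$.*

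(b) *Let $G\in\mathcal D$, $G\subset\mathbb R^n\times\mathbb R$, and let $\Lambda\subset\mathbb R^n$ be nonempty and open. If $G$ meets every line $\mathbb R(\lambda,1)$, $\lambda\in\Lambda$, and $\Sigma(G)\cap\Lambda$ is dense in $\Lambda$, then $\dim G\ge n$.*

*Proof.* (a) Let $n=\dim B(X)\ge1$. By (F2), $\pi B(X)$ contains a nonempty open subset of $\mathbb R^n$ for some linear $\pi$. Lemma 3.1, applied to $A_\lambda x=\pi Bx-\lambda$, gives a continuous map $\varphi$ into $X$ with $\pi B\varphi(\lambda)=\lambda$. It embeds a closed $n$-dimensional ball in $X$.

(b) Apply Lemma 3.1 to $G$ and $A_\lambda(u,t)=u-t\lambda$. The function $\tau(\lambda)=\max\{t\mid t(\lambda,1)\in G\}$ is continuous on a nonempty open subset of $\Lambda$. By density it is positive at some point of that set, and hence on a closed ball. The map $\lambda\mapsto\tau(\lambda)(\lambda,1)$ embeds this ball in $G$. $\square$

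LEMMA 3.3. *Every thick set $X\in\mathcal D$ has interior points.*

*Proof.* Suppose that $X\subset\mathbb R^n$ is thick and has empty interior. Then $\dim X\le n-1$ by (F2). Put $\ell=n+1$ and $G=\Delta_\ell(X)\subset\mathbb R^{n\ell-1}\times\mathbb R$. The set $G$ belongs to $\mathcal D$ and contains $0$, and $\Sigma(G)$ is dense by Lemma 2.3(b). Lemma 3.2 and (F1) give the contradiction
$$n\ell-1\le\dim G\le\dim X^{\ell+1}\le(\ell+1)(n-1)=n\ell-2.\qquad\square$$

We arrive at the first main result.

THEOREM 3.4. *Let $D$ be universally $\omega$-calm for some gauge $\omega$. Then $\dim_AX=\dim X$ for every $X\in\mathcal D$, and in particular for $X=D$.*

*Proof.* Put $d=\dim X$ and suppose that $\dim_AX>d$. Choose $\ell$ with $\ell\dim_AX>n:=\ell d+1$. By Lemma 2.3(a), some linear image $B(X^\ell)\subset\mathbb R^n$ is thick. It has interior points by Lemma 3.3. However, $\dim B(X^\ell)\le\ell d<n$ by Lemma 3.2(a) and (F1). $\square$

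The theorem applies in particular if all systems (1.3) are Hölder calm, even with exponents that depend on the system and the point. One takes a gauge equal to $1/|\log t|$ near zero.

**3.2. The linear gauge.** From now until Theorem 3.9 we assume $\omega(t)=t$. The set $Z$ in (1.5) will be built from critical values in the following sense. For $X\in\mathcal D$ and a linear map $p$, let
$$K(X,p)=\{px\mid x\in X\cap\operatorname{int}Q\ \text{ for some box }Q\text{ with }\dim p(X\cap Q)=0\}.$$
This set is not known to belong to $\mathcal D$, so Theorem 3.4 does not apply to it directly.

LEMMA 3.5. *If $K(X,p)$ is nonempty, it has Assouad dimension zero.*

*Proof.* By (F1) and Lemma 3.2(a), for every linear $B$,
$$K(X,p)^\ell\subset K(X^\ell,p\times\dots\times p),\qquad B(K(X,p))\subset K(X,Bp).$$
Suppose that $\dim_AK(X,p)>0$. By Lemma 2.3(a), some linear image $Y\subset\mathbb R$ of a power of $K(X,p)$ is thick. The inclusions above give $X'\in\mathcal D$ and a linear map $a=(a_1,a_2)$ into $\mathbb R^2$ with $\Delta_2(Y)\subset K(X',a)$. In particular $0\in a(X')$, and $\Sigma(K(X',a))$ is dense in $\mathbb R$ by Lemma 2.3(b).

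The sets $F(\lambda)=\{x\in X'\mid a_1x=\lambda a_2x\}$ are nonempty. By Lemma 3.1, $F$ is continuous on an open interval $O$. By density, there are $\lambda_0\in O$, a box $Q$, and $x_0\in F(\lambda_0)\cap\operatorname{int}Q$ such that $a_2x_0>0$ and $\dim a(X'\cap Q)=0$.

For every $\lambda$ near $\lambda_0$, continuity gives a point of $F(\lambda)\cap Q$ at which $a_2>0$. So $\Sigma(a(X'\cap Q))$ contains an interval. Lemma 3.2(b) now gives $\dim a(X'\cap Q)\ge1$, a contradiction. $\square$

LEMMA 3.6. *Let $Y\in\mathcal D$, $Y\subset\mathbb R^e\times\mathbb R$, $e\ge1$, have empty interior. Then the set of $s$ for which $Y_s=\{u\mid(u,s)\in Y\}$ has interior points is nowhere dense in $\mathbb R$.*

*Proof.* Suppose that these $s$ are dense in an open interval. By compactness, $Y_s\ne\emptyset$ throughout the interval. By Lemma 3.1, $s\mapsto Y_s$ is continuous on an open subinterval. Choose $s_0$ in this subinterval such that $Y_{s_0}$ contains an open ball $U$.

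The set $\{(u,v,s)\mid(u,s),(v,s)\in Y\}$ belongs to $\mathcal D$, and its fibers
$$F(u,v)=\{s\mid u,v\in Y_s\}$$
are nonempty on $U\times U$. By Lemma 3.1, $F$ is continuous on a product $O_1\times O_2$ of open balls contained in $U$.

For each nondegenerate interval $J$ with rational endpoints, the closed set $\{v\mid\{v\}\times J\subset Y\}$ has empty interior. Hence, for a dense set of $v\in O_2$, the compact set $Y^v=\{s\mid v\in Y_s\}$ is nowhere dense. Fix such a $v$. All values of $F(\cdot,v)$ lie in $Y^v$. Thus, if an interval $J$ has its endpoints outside $Y^v$, the set
$$\{u\in O_1\mid F(u,v)\cap J\ne\emptyset\}$$
is open and closed in $O_1$. Every point of $Y^v$ lies in arbitrarily short intervals of this kind, so $F(\cdot,v)$ is constant on $O_1$. By continuity, this holds for every $v\in O_2$.

For all $s$ near $s_0$, the set $Y_s$ meets both $O_1$ and $O_2$. Then $s\in F(u,v)$ for some $(u,v)\in O_1\times O_2$, and therefore $O_1\subset Y_s$. So $Y$ has interior points, a contradiction. $\square$

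The next two steps use the linearity of the gauge.

LEMMA 3.7. *If $X\in\mathcal D$ and $\dim X\ge n$, then $X$ contains an $n$-dimensional simplex.*

*Proof.* Let $n\ge1$. By (F2) and Lemma 3.1, there are a linear map $\pi$, a nonempty open set $O\subset\mathbb R^n$, and a Lipschitz map $\varphi:O\to X$ with $\pi\varphi(\lambda)=\lambda$. By Rademacher's theorem, $\varphi$ is differentiable at some $\lambda_0$. Let $E=\varphi(\lambda_0)+\varphi'(\lambda_0)\mathbb R^n$. Then $\pi$ maps $E$ bijectively onto $\mathbb R^n$, and (2.2) gives
$$d(\varphi(\lambda),X\cap E)\le L\,d(\varphi(\lambda),E)=o(\|\lambda-\lambda_0\|).$$
Consequently $d(\lambda,\pi(X\cap E))=o(\|\lambda-\lambda_0\|)$, so the unit ball is a weak tangent of $\pi(X\cap E)$. By Lemma 3.3, $X\cap E$ has interior points relative to $E$. $\square$

Call a subspace $V$ a *leading direction* of $X$ if there is a box $Q$ such that $\dim(X\cap Q)=\dim V$ and $X\cap\operatorname{int}Q$ contains a simplex with direction $V$.

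PROPOSITION 3.8. *Every $X\in\mathcal D$ has only finitely many leading directions.*

*Proof.* Let $X\subset\mathbb R^k$, and suppose the contrary. Then there are leading directions $V_j$ of a common dimension $e\ge1$ which converge to a subspace $V$, with $V_j\ne V$. Let $Q_j$ and $\sigma_j\subset X\cap\operatorname{int}Q_j$ be corresponding boxes and simplices. We shall show that, for large $j$, simplices in $X$ with direction $V$ accumulate at every relative interior point of $\sigma_j$.

Let $q$ and $p$ be the orthogonal projections onto $V$ and $V^\perp$. Put $\ell=k+1$ and
$$W=\{(x_0,\dots,x_\ell)\in X^{\ell+1}\mid px_0=\dots=px_\ell\},\qquad \Gamma x=\big(q(x_i-x_0)\big)_{i=1}^\ell .$$
By (2.2), there is an $L$ such that
$$d(x,W)\le L\,\big\|\big(p(x_i-x_0)\big)_{i=1}^\ell\big\|\qquad\forall x\in X^{\ell+1}.\tag{3.1}$$
Identify $V^\ell$ with $\mathbb R^{e\ell-1}\times\mathbb R$, and write $\Gamma=(\Gamma',\Gamma'')$ accordingly. The sets
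$$F(\lambda)=\{x\in W\mid\Gamma'x=\lambda\,\Gamma''x\}$$
contain the constant tuples. By Lemma 3.1, $F$ is continuous on a nonempty open set $O$. Fix a point $w=(w_1,\dots,w_\ell)$ of the open cone
$$\Omega=\{t(\lambda,1)\mid t>0,\ \lambda\in O\}\subset V^\ell .$$

For large $j$ there are $w^j_i\in V_j$ with $qw^j_i=w_i$, and $\varepsilon_j=\|w^j-w\|\to0$. Fix $j$ so large that $\Omega$ contains the closed ball about $w$ of radius $\|\Gamma\|L\varepsilon_j$.

Let $z$ be a relative interior point of $\sigma_j$, and let $Q\subset Q_j$ be any box with $z\in\operatorname{int}Q$. For small $t>0$, the tuple $z(t)=(z,z+tw^j_1,\dots,z+tw^j_\ell)$ lies in $X^{\ell+1}$ and satisfies $\Gamma z(t)=tw$. By (3.1), there is an $x(t)\in W$ with $\|x(t)-z(t)\|\le Lt\varepsilon_j$. By the choice of $j$, we have $\Gamma x(t)\in\Omega$. Thus $\Gamma''x(t)>0$ and $x(t)\in F(\lambda)$ for some $\lambda\in O$.

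Fix $t$ so small that $x(t)\in(\operatorname{int}Q)^{\ell+1}$. By continuity, for every $\mu$ near $\lambda$ the set $F(\mu)$ contains a point of $Q^{\ell+1}$ at which $\Gamma''>0$. Lemma 3.2 therefore yields
$$\dim(W\cap Q^{\ell+1})\ge\dim\Gamma(W\cap Q^{\ell+1})\ge e\ell-1 .$$
By Lemma 3.7, $W\cap Q^{\ell+1}$ contains a simplex of dimension $e\ell-1$. Slice it through a relative interior point by fixing the value of $px_0$. The slice is convex and has dimension at least
$$e\ell-1-(k-e)=(\ell+1)(e-1)+1 .$$
Its $\ell+1$ projections to the factors are convex subsets of $X\cap Q$, all lying in a translate of $V$. By the dimension count, one of them has dimension $e$. So $X\cap Q$ contains a simplex with direction $V$, as announced.

Choose a linear functional $a$ which vanishes on $V$ but not on $V_j$. The set $Y=(q,a)(X\cap Q_j)\subset V\times\mathbb R$ has dimension at most $e$ by Lemma 3.2(a), so its interior is empty. Each simplex just found gives a level $s$ at which $Y_s$ has interior points. The closure of these levels contains the nondegenerate interval $a(\sigma_j)$. This contradicts Lemma 3.6. $\square$

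We can now prove the second main result.

THEOREM 3.9. *Let $D$ be universally calm, and let $X\in\mathcal D$, for instance $X=D$. Then there are a compact set $Z$ of Assouad dimension zero and finitely many subspaces $V_1,\dots,V_r$ such that*
$$X\subset Z+(V_1\cup\dots\cup V_r).$$
*Each $V_i$ is the direction of a simplex contained in $X$. In particular, $\dim V_i\le\dim X$.*

*Proof.* Let $V_1,\dots,V_r$ be the leading directions of $X$. Let $q_i$ and $p_i$ be the orthogonal projections onto $V_i$ and $V_i^\perp$, and put
$$Z=\operatorname{cl}\bigcup_{i=1}^rK(X,p_i).$$
The set $Z$ is compact, so $Z+\bigcup_iV_i$ is closed. In view of Lemma 3.5, it suffices to show that this sum contains a dense subset of $X$.

Let $U$ be an open set meeting $X$. Among the boxes in $U$ whose interiors meet $X$, choose $Q$ to minimize $e=\dim(X\cap Q)$. Then $\dim(X\cap Q')=e$ for every box $Q'\subset\operatorname{int}Q$ whose interior meets $X$. By Lemma 3.7, each such set $X\cap Q'$ contains an $e$-dimensional simplex, and its direction is leading.

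For each $i$ with $\dim V_i=e$, let $S_i$ be the union of the simplices in $X\cap\operatorname{int}Q$ with direction $V_i$. The finitely many closed sets $\operatorname{cl}S_i$ cover $X\cap\operatorname{int}Q$. Hence there are an index $i$ and a box $Q'\subset\operatorname{int}Q$ with
$$X\cap\operatorname{int}Q'\ne\emptyset,\qquad X\cap Q'\subset\operatorname{cl}S_i .$$

We claim that $\dim p_i(X\cap Q')=0$. This is clear if $e=0$. Otherwise, let $a$ be any coordinate of $p_i$. The set $(q_i,a)(X\cap Q)\subset V_i\times\mathbb R$ has empty interior by Lemma 3.2(a). By Lemma 3.6, $a(S_i)$ is nowhere dense, and hence so is $a(X\cap Q')$. The claim follows from (F2).

Thus every $x\in X\cap\operatorname{int}Q'$ satisfies $p_ix\in K(X,p_i)$, and so $x\in Z+V_i$. $\square$

**3.3. Sharpness.** For a gauge, $\omega(t)/t$ has a limit in $(0,\infty]$ as $t\downarrow0$. If the limit is finite, $\omega$-calmness is calmness. In every other case Theorem 3.9 fails, as the next example shows.

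EXAMPLE 3.10. *Let $\omega(t)/t\to\infty$ as $t\downarrow0$. Put $s_n=2^{-n!}$, and choose $t_n\downarrow0$ such that $\omega(\rho)\ge s_n^{-n}\rho$ for $0\le\rho\le t_n$. Then*
$$D=\bigcup_{n\ge1}\sigma_n,\qquad\sigma_n=\{(\xi,s_n\xi)\mid0\le\xi\le t_n\},$$
*is universally $\omega$-calm but does not satisfy* (1.5).

*Proof.* The set $D$ is compact and has dimension one. If $\dim_AZ=0$ and $V$ is a line, then $Z+V$ meets any segment not parallel to $V$ in a set of length zero. Since the $\sigma_n$ have distinct directions, (1.5) fails.

Next, let $\psi$ be a real polynomial of degree at most $\ell$ in $\ell$ variables. We claim that, for some $c>0$ and all indices $n_1,\dots,n_\ell$,
$$\psi(s_{n_1},\dots,s_{n_\ell})=0\quad\text{or}\quad|\psi(s_{n_1},\dots,s_{n_\ell})|\ge c\,s_n^\ell,\qquad n=\max_in_i .\tag{3.2}$$
Otherwise there is a sequence of index tuples along which $\psi\neq0$ and $\psi/s_n^\ell\to0$. Pass to a subsequence on which each index is constant or tends to infinity, and on which the order relations among the indices are fixed. Insert the constant values and identify equal variables. The resulting polynomial is nonzero. Since $s_{\nu+1}=o(s_\nu^\ell)$, one of its monomials dominates all the others. That monomial is at least $s_n^\ell$, a contradiction.

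Now fix a system (1.3), a vector $b$, and $\bar x\in M(b)$. Let $x\in D^\ell$ be close to $\bar x$, with residual $\rho>0$. There are indices $n_i$ such that $x_i,\bar x_i\in\sigma_{n_i}$. Whenever $\bar x_i=0$ and $t_{n_i}<\rho$, replace $x_i$ by $0$ and $n_i$ by $1$. This changes $x$ and its residual by $O(\rho)$. Afterwards, $n=\max_in_i$ is either bounded in terms of $\bar x$ and $\ell$, or it satisfies $n\ge\ell$ and $\rho\le t_n$.

In the parameters $\xi_i$ of the segments $\sigma_{n_i}$, the conditions $Ax\le b$ and $0\le\xi_i\le t_{n_i}$ form a linear system, which $\bar x$ solves. Its matrix has bounded entries. Its minors are values of finitely many polynomials as in (3.2), which depend only on $A$. By (2.3), the original point satisfies
$$d(x,M(b))=O(s_n^{-\ell}\rho).$$
In both cases for $n$, the right-hand side is $O(\omega(\rho))$. $\square$

The set $Z$ in Theorem 3.9 cannot in general be taken finite, or even countable.

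EXAMPLE 3.11. *The following sets $E\subset\mathbb R$ are universally calm:*

(a) *$E=\{0\}\cup\{t_n\mid n\ge1\}$, where $0<t_n\downarrow0$ and the set of quotients $t_n/t_{n'}$ has no accumulation point in $(0,\infty)$, for instance $t_n=2^{-n}$ or $t_n=1/n!$;*

(b) *the Cantor set $E=\{\sum_n\epsilon_nt_n\mid\epsilon_n\in\{0,1\}\}$, where $0<t_{n+1}\le t_n/3$ and $t_{n+1}/t_n\to0$.*

*Proof.* Suppose that (2.1) fails for $\omega(t)=t$. Then there are $x^\nu\in E^\ell$, converging to some $\bar x\in M(b)$, whose residuals $\rho_\nu>0$ satisfy $d(x^\nu,M(b))/\rho_\nu\to\infty$. Along a subsequence we can write
$$x^\nu=\bar x+\sum_{i\ge1}\tau_i^\nu\delta_i^\nu,\qquad \tau_i^\nu>0,\quad\tau_1^\nu\to0,\quad\sup_i\tau^\nu_{i+1}/\tau^\nu_i\to0,$$
where the vectors $\delta_i^\nu$ lie in a fixed finite set and every truncation of the right-hand side belongs to $E^\ell$. In case (b), use the differences of the digits. In case (a), group the positive coordinates that tend to zero by order of magnitude. The quotients within each group are eventually constant, and the sum is finite.

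Let $\nu$ be large. Rows that are inactive at $\bar x$ are satisfied by $x^\nu$ and by every truncation. For an active row $a$, the sum $\sum_i\tau_i^\nu\langle a,\delta_i^\nu\rangle$ has the sign and the order of magnitude of its first nonzero term. The same holds for its partial sums.

Let $i$ be the earliest position at which a row violated by $x^\nu$ has a nonzero term, and delete all terms from position $i$ on. For each active row, the remaining terms either all vanish or have a negative first nonzero term. So the truncated point lies in $M(b)$. Its distance from $x^\nu$ is $O(\tau_i^\nu)=O(\rho_\nu)$, a contradiction. $\square$

**4. Universal calmness in applications.**

**4.1. Nonsmooth calculus.** Universal calmness is exactly the condition under which [9, Theorem 4.1] applies to all systems formed from copies of $D$ and polyhedral data.

PROPOSITION 4.1. *A nonempty compact set $D$ is universally calm if and only if, for every $\ell$, every polyhedron $C$, and every affine $g$, the multifunction*
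$$M(y)=\{x\in C\mid g(x)+y\in D^\ell\}$$
*is calm at $(0,\bar x)$ for all $\bar x\in M(0)$.*

*Proof.* Let $D$ be universally calm, $M(0)\ne\emptyset$, and $x\in M(y)$. The point $g(x)+y\in D^\ell$ lies within $\|y\|$ of the polyhedron $g(C)$. By (2.1), it lies within $O(\|y\|)$ of some $z\in D^\ell\cap g(C)$. Hoffman's bound gives $x'\in C$ with $g(x')=z$ and $\|x'-x\|=O(\|y\|)$. Since $x'\in M(0)$, calmness follows.

Conversely, take $g$ to be the identity and $C=\{x\mid Ax\le b\}$. Let $z\in D^\ell$ be near a point of $C\cap D^\ell$, and let $x$ be its projection onto $C$. Then $x\in M(z-x)$, and $\|z-x\|=O(\|(Az-b)_+\|)$ by Hoffman's bound. Calmness and compactness give (2.1) with $\omega(t)=t$. $\square$

Thus (1.2) holds without a constraint qualification when $g$ is affine, $C$ is a polyhedron, and the target set is a power of a set from Example 3.11. For a compact set violating (1.5), on the other hand, the hypothesis of [9, Theorem 4.1] fails for some system of this form.

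**4.2. First-order growth.** The same obstructions limit growth estimates such as [9, Lemma 4.7]. Consider the problem
$$\min\{f(x)\mid x\in D^\ell\},$$
with optimal value $f_*$ and solution set $S$.

COROLLARY 4.2. *Let $D$ be nonempty and compact. If $\dim_AD>\dim D$, then for every gauge $\omega$ there are an $\ell$, a convex piecewise affine $f$, and points $x^\nu\in D^\ell\setminus S$ such that*
$$d(x^\nu,S)\to0,\qquad\frac{d(x^\nu,S)}{\omega(f(x^\nu)-f_*)}\to\infty .$$
*If $D$ violates* (1.5), *the same holds for $\omega(t)=t$, so that $S$ is not a set of weak sharp minima.*

*Proof.* By Theorem 3.4 or Theorem 3.9, estimate (2.1) fails for some solvable system $Ax\le b$ over $D^\ell$. Put $f(x)=\|(Ax-b)_+\|_\infty$, so that $f_*=0$ and $S=M(b)$. There is a sequence along which the displayed quotient tends to infinity. Its numerator is bounded, so $f(x^\nu)\to0$. By compactness, $d(x^\nu,S)\to0$. $\square$

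**4.3. Semismooth mappings.** The criteria of [9] rely on Mifflin's semismoothness [15]. A locally Lipschitz function $f$ is *semismooth* at $\bar x$ if $\langle x_n^*,h\rangle$ converges whenever $t_n\downarrow0$, $h_n\to h$, and $x_n^*\in\partial f(\bar x+t_nh_n)$. The limit is then the directional derivative $f'(\bar x;h)$. Here $\partial$ may be Clarke's or Mordukhovich's subdifferential. Convex functions and $C^1$ functions are semismooth. For graphs of semismooth mappings, polyhedrality cannot be relaxed at all.

THEOREM 4.3. *Let the components of $g:\mathbb R^k\to\mathbb R^p$ be semismooth at every point. The graph of $g$ over every box is universally calm if and only if $g$ is piecewise affine, with finitely many pieces, on every box.*

*Proof.* Sufficiency is Robinson's theorem [16]: a multifunction whose graph is a finite union of polyhedra is calm at every point of its graph.

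For necessity, let $D$ be the graph of $g$ over a box $Q$, and let $f$ be a component of $g$. The graph of $f$ over $Q$ belongs to $\mathcal D$ and has dimension $k$. Apply Theorem 3.9 to it, and enlarge the subspaces to hyperplanes. This gives finitely many nonzero vectors $(\alpha_i,\beta_i)\in\mathbb R^k\times\mathbb R$ and compact null sets $Z_i\subset\mathbb R$ such that every $x\in Q$ satisfies
$$\langle\alpha_i,x\rangle+\beta_if(x)\in Z_i\quad\text{for some }i .$$
By the coarea formula, the gradient of a Lipschitz function vanishes almost everywhere on the preimage of a null set. Hence, for almost every $x\in Q$, some $i$ satisfies $\alpha_i+\beta_i\nabla f(x)=0$, which forces $\beta_i\ne0$. So $\nabla f$ takes its values in a finite set almost everywhere on $Q$.

We prove the following claim by induction on $k$. If $f$ is semismooth on an open subset of $\mathbb R^k$ and its gradient lies almost everywhere in a finite set, then $f$ is locally a selection of finitely many affine functions. The case $k=0$ is trivial.

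Let the reference point be $0$, let $h$ be a unit vector, and put $c=f'(0;h)$. By semismoothness and the finiteness of the set of gradients, there is a $\delta>0$ such that $\langle\nabla f,h\rangle=c$ almost everywhere on the open convex set
$$U_h=\{sh+z\mid 0<s<\delta,\ z\perp h,\ \|z\|<\delta s\}.$$
Therefore $f(sh+z)=cs+\varphi(z)$ on $U_h$, with $\varphi$ defined on a neighborhood of $0$ in $h^\perp$. Since $\partial f(sh+z)=ch+\partial\varphi(z)$, the function $\varphi$ satisfies the hypotheses of the claim in dimension $k-1$. It is thus a selection of finitely many affine functions near $0$. The same is then true of $f$ on the part of $U_h$ where $s$ is small. By compactness of the unit sphere, finitely many such parts cover a punctured neighborhood of $0$. This proves the claim.

Since $Q$ was arbitrary, compactness shows that on every box $f$ is a continuous selection of finitely many affine functions. The hyperplanes on which two distinct ones agree cut the box into finitely many cells, and $f$ is affine on each cell. This holds for every component, so $g$ is piecewise affine on the box. $\square$

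The last example shows that semismoothness cannot be replaced by Lipschitz continuity.

EXAMPLE 4.4. *Let $E=\{0\}\cup\{2^{-n}\mid n\ge1\}$ and $g=d(\cdot,E)$. Then $g$ is Lipschitz and has infinitely many affine pieces near $0$, but its graph $D$ over any compact interval is universally calm.*

*Proof.* Between consecutive points $e$ and $2e$ of $E$, one has $g(u)=\min\{u-e,\,2e-u\}$. Hence
$$D=\{x\mid(e,x)\in P\text{ for some }e\in E\}$$
for a finite union $P$ of polytopes in $\mathbb R\times\mathbb R^2$.

Fix a solvable system $Ax\le b$ over $D^\ell$. It suffices to prove (2.1) for each choice $P_1,\dots,P_\ell$ of these polytopes, at the points $x$ that admit an $e\in E^\ell$ with $(e_i,x_i)\in P_i$ for all $i$. Put
$$W=\{(e,x)\mid(e_i,x_i)\in P_i\ \ \forall i,\ \ Ax\le b\},$$
and let $W'$ be the projection of $W$ to the $e$-coordinates. If $W'\cap E^\ell=\emptyset$, compactness bounds the residual $\rho$ away from zero on the points in question.

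Otherwise, Hoffman's bound places $(e,x)$ within $O(\rho)$ of $W$, so $e$ lies within $O(\rho)$ of the polytope $W'$. By Example 3.11(a), some $e'\in E^\ell\cap W'$ lies within $O(\rho)$ of $e$. A second use of Hoffman's bound gives $(e',x')\in W$ with $\|x'-x\|=O(\rho)$. Then $x'\in D^\ell$ and $Ax'\le b$, which proves (2.1). $\square$

## REFERENCES

[1] K. BAI, J. J. YE, AND J. ZHANG, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM J. Optim., 29 (2019), pp. 2625–2649.

[2] M. BENKO, M. ČERVINKA, AND T. HOHEISEL, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, Set-Valued Var. Anal., 30 (2022), pp. 143–177; cited as numbered in arXiv:1906.08337.

[3] D. P. BERTSEKAS AND A. E. OZDAGLAR, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl., 114 (2002), pp. 287–343.

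[4] E. BIERSTONE AND P. D. MILMAN, *Semianalytic and subanalytic sets*, Publ. Math. Inst. Hautes Études Sci., 67 (1988), pp. 5–42.

[5] R. ENGELKING, *Dimension Theory*, North-Holland, Amsterdam, 1978.

[6] A. FORNASIERO, P. HIERONYMI, AND E. WALSBERG, *How to avoid a compact set*, Adv. Math., 317 (2017), pp. 758–785; cited as numbered in arXiv:1612.00785.

[7] J. M. FRASER, *Assouad Dimension and Fractal Geometry*, Cambridge University Press, Cambridge, 2020.

[8] H. GFRERER, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[9] R. HENRION, A. JOURANI, AND J. OUTRATA, *On the calmness of a class of multifunctions*, SIAM J. Optim., 13 (2002), pp. 603–618.

[10] P. HIERONYMI AND C. MILLER, *Metric dimensions and tameness in expansions of the real field*, Trans. Amer. Math. Soc., 373 (2020), pp. 849–874.

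[11] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[12] A. D. IOFFE AND J. V. OUTRATA, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal., 16 (2008), pp. 199–227.

[13] A. KÄENMÄKI, T. OJALA, AND E. ROSSI, *Rigidity of quasisymmetric mappings on self-affine carpets*, Int. Math. Res. Not., 2018 (2018), pp. 3769–3799.

[14] P. MATTILA, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[15] R. MIFFLIN, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim., 15 (1977), pp. 959–972.

[16] S. M. ROBINSON, *Some continuity properties of polyhedral multifunctions*, Math. Programming Study, 14 (1981), pp. 206–214.
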